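\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, tikz, natbib, hyperref, enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DGM}[1]{(\mathrm{Dgm}_{#1}, w_{#1})}
\begin{document}

\title[Coarse Nonembeddability of Persistence Diagrams]{Coarse Nonembeddability of Persistence Diagrams from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubenik and Wagner, and independently Mitra and Virk, proved that no Hilbert space coarsely contains the space of persistence diagrams with the bottleneck distance. Both proofs reduce the problem to a nonembeddability theorem of Dranishnikov, Gong, Lafforgue and Yu. We give a short, direct proof that uses only finite averages, the triangle inequality and the parallelogram law. It applies to finite diagrams. With one more estimate, it also gives Wagner's theorem for the $p$-Wasserstein distances with $p>2$.
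\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A kernel method sees its data through a feature map into a Hilbert space. When the data are persistence diagrams, it is desirable for this map to respect the bottleneck distance, since persistent homology is stable for that distance \citep{CEH}. A very weak way to respect a metric is to be a coarse embedding: pairs at bounded distance should stay at bounded distance, and pairs that are far apart should stay far apart. \citet{BW} showed that no feature map achieves even this, and that restricting to finite diagrams does not help.

We give an elementary proof of their theorem (Theorem~\ref{thm:main}) that depends on no earlier result. Consider diagrams with $n$ points, each of which travels around its own square in the plane. Moving any number of the points by one step changes the diagram very little, while moving a single point halfway around changes it a lot (Lemma~\ref{lem:squares}). Given a coarse embedding, we average it over one step of the first point, then over one step of the second, and so on. By the parallelogram law, each averaging lowers the mean squared norm by at least a fixed amount. The mean squared norm starts below a bound independent of $n$, so for large $n$ it would become negative.

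The rest of the paper is not needed for this proof. We observe that the diagrams used come from filtered finite simplicial complexes (Remark~\ref{rem:finite}). We then recover the theorem of \citet{Wagner} on the $p$-Wasserstein distances (Corollary~\ref{cor:wasserstein}) and the known consequences for property A and asymptotic dimension (Corollary~\ref{cor:coarse}).

\subsection{Related work}
\label{subsec:related}

The proof of \citet{BW} has three stages. They embed every separable, bounded metric space isometrically into the space of diagrams. They use this to place copies of all the finite $\ell^\infty$ tori far from one another. Finally, they invoke \citet[Proposition 6.3]{DGLY}, which adapts the generalized roundness argument of \citet{Enflo} to show that such a union of tori has no coarse embedding into a Hilbert space. The independent proof of \citet[Theorem 4.3]{MV} and the recent treatment of \citet[Section 6]{MMV} have the same plan and rely on the same proposition. \citet{AN} have extended the theorem to diagrams whose points are all born at time zero.

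Other obstructions could replace the last stage, each with its own prerequisite. The argument of \citet{Gromov} needs the existence of expanders. That of \citet{Kalton} takes iterated limits in infinite interlacing graphs. The metric cotype inequality for Hilbert space is proved by Fourier analysis in \citet[Proposition 3.1]{MN}. \citet[Section 1]{EMN} survey these and further methods.

Our argument is closest to the work on metric cotype, and borrows from it. Comparing simultaneous unit steps in a torus with half-turns in a single coordinate is the idea of \citet{MN}. So is replacing a function on the torus by local averages, a technique developed further by \citet{GMN}. \citet[Theorem 5]{EMN} prove metric cotype for barycentric spaces using martingales, and our coordinate-by-coordinate averaging may be read as a stripped-down Hilbert space form of their method. Keeping the points of a diagram in separate regions away from the diagonal is the device used by \citet{BW} and \citet{MV}.

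The simplification is that, for the bottleneck distance, no cotype or Poincar\'e inequality has to be proved. The averages stay close to the original map at every point, and the test diagrams stay in a fixed ball however many points they have. The contradiction then comes from the nonnegativity of a squared norm. The isometric embedding theorem and the disjoint union also become unnecessary.

\section{Background}
\label{sec:background}

\subsection{The space of persistence diagrams}

We follow the conventions of \citet{BW}. Distances in $\R^2$ are measured in the norm $\|\cdot\|_\infty$. Thus a point $(b,d)$ with $b<d$ lies at distance $(d-b)/2$ from the diagonal $\Delta$.

\begin{definition}
A \emph{persistence diagram} is a family $D=(D(i))_{i\in I}$ of points of $\{(b,d)\in\R^2 \mid b<d\}$ indexed by a countable set $I$. It is \emph{finite} if $I$ is finite. The diagram with no points is written $\emptyset$.
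\end{definition}

\begin{definition}
A \emph{partial matching} of two diagrams is a bijection between a subset of the indices of the first and a subset of the indices of the second. List the distance between the points of each matched pair, together with the distance to $\Delta$ of each unmatched point of either diagram. For $1\le p\le\infty$, the \emph{$p$-cost} of the partial matching is the $\ell^p$ norm of this list. The \emph{$p$-Wasserstein distance} $w_p$ between the diagrams is the infimum of the $p$-costs, and $w_\infty$ is the \emph{bottleneck distance}.
\end{definition}

Taking the diagrams at finite distance from $\emptyset$ and identifying those at distance zero gives a metric space $\DGM{p}$. It contains all finite diagrams.

\subsection{Coarse embeddings}

\begin{definition}
A map $\varphi$ from a metric space $(X,d)$ to a Hilbert space $\HH$ is a \emph{coarse embedding} if there are non-decreasing functions $\rho_-,\rho_+:[0,\infty)\to[0,\infty)$, with $\rho_-(t)\to\infty$ as $t\to\infty$, such that
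\[
\rho_-(d(x,y))\le\|\varphi(x)-\varphi(y)\|\le\rho_+(d(x,y))\qquad\text{for all } x,y\in X.
\]
\end{definition}

A coarse embedding restricts to a coarse embedding of any subspace. We take Hilbert spaces to be real, since a complex Hilbert space is a real one with the same norm.

\section{Coarse nonembeddability of diagrams with bottleneck distance}
\label{sec:main}

We begin with the test diagrams. Let $m,n\ge1$ be integers. There are $8m$ points $z\in\Z^2$ with $\|z\|_\infty=m$, and they lie on the boundary of a square. Label them $\gamma(t)$, $t\in\Z_{8m}$, in counterclockwise order, so that
\[
\|\gamma(t+1)-\gamma(t)\|_\infty=1\qquad\text{and}\qquad\gamma(t+4m)=-\gamma(t).
\]
For $x\in\Z_{8m}^n$, let $D_x$ be the diagram with the $n$ points
\[
D_x(j)=(4mj,\ 4mj+6m)+\gamma(x_j),\qquad j=1,\dots,n.
\]
See Figure~\ref{fig:squares}. We write $e_1,\dots,e_n$ for the standard generators of $\Z_{8m}^n$.

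\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.3]
\draw[->] (0,0) -- (14,0) node[right] {birth};
\draw[->] (0,0) -- (0,16) node[above] {death};
\draw (0,0) -- (13,13) node[right] {$\Delta$};
\draw[gray, thick] (3,9) rectangle (5,11);
\draw[gray, thick] (7,13) rectangle (9,15);
\fill (5,11) circle (0.28);
\fill (8,15) circle (0.28);
\draw[fill=white] (3,9) circle (0.28);
\end{tikzpicture}
\caption{The solid points form a diagram $D_x$ with $m=1$ and $n=2$. Adding $4me_1$ to $x$ moves the first point to the hollow position.}
\label{fig:squares}
\end{figure}

\begin{lemma}
\label{lem:squares}
For all $x\in\Z_{8m}^n$, $\varepsilon\in\{0,1\}^n$ and $1\le j\le n$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $w_\infty(D_x,\emptyset)\le4m$;
\item $w_\infty(D_x,D_{x+\varepsilon})\le1$;
\item $w_\infty(D_x,D_{x+4me_j})\ge2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each point $(b,d)$ of $D_x$ has $4m\le d-b\le8m$, so its distance to $\Delta$ is between $2m$ and $4m$. This gives (a). Matching points with the same index gives (b). For (c), put $y=x+4me_j$. The point $D_x(j)$ is at distance $\|2\gamma(x_j)\|_\infty=2m$ from $D_y(j)$, at least $4m-m-m=2m$ from each $D_y(i)$ with $i\ne j$, and at least $2m$ from $\Delta$. Whether or not it is matched, the cost is at least $2m$.
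\end{proof}

\begin{theorem}[\citealt{BW,MV}]
\label{thm:main}
There is no coarse embedding of the finite persistence diagrams, with the bottleneck distance, into a Hilbert space. In particular, there is none of $\DGM{\infty}$.
\end{theorem}

\begin{proof}
Suppose $\varphi$ is such an embedding, translated so that $\varphi(\emptyset)=0$. Fix $m$ with $\rho_-(2m)\ge2\rho_+(1)+1$. Let $n$ be arbitrary, and write $\E$ for the average over $x\in\Z_{8m}^n$. This average is unchanged by translating $x$. Define
\begin{equation}
\label{eq:midpoints}
f_0(x)=\varphi(D_x),\qquad f_j(x)=\frac{f_{j-1}(x)+f_{j-1}(x+e_j)}{2}\quad(1\le j\le n).
\end{equation}
Then $f_j(x)$ is the average of $f_0(x+\varepsilon)$ over $\varepsilon\in\{0,1\}^j\times\{0\}^{n-j}$, so it lies within $\rho_+(1)$ of $f_0(x)$ by Lemma~\ref{lem:squares}(b). By Lemma~\ref{lem:squares}(c), it follows that for all $x$ and $1\le j\le n$,
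\begin{equation}
\label{eq:gap}
\|f_{j-1}(x+4me_j)-f_{j-1}(x)\|\ge\rho_-(2m)-2\rho_+(1)\ge1.
\end{equation}
Split the move from $x$ to $x+4me_j$ into $4m$ unit steps. Applying the triangle inequality and averaging over $x$ gives
\[
\E\|f_{j-1}(x+e_j)-f_{j-1}(x)\|\ge\frac1{4m}.
\]
Now use the parallelogram law $\|\frac{u+v}2\|^2=\frac12\|u\|^2+\frac12\|v\|^2-\frac14\|u-v\|^2$. Since the mean of a square is at least the square of the mean,
\begin{equation}
\label{eq:drop}
\E\|f_{j-1}(x)\|^2-\E\|f_j(x)\|^2=\frac14\,\E\|f_{j-1}(x+e_j)-f_{j-1}(x)\|^2\ge\frac1{64m^2}.
\end{equation}
Summing over $j$ and using Lemma~\ref{lem:squares}(a), we obtain
\[
\frac n{64m^2}\le\E\|f_0(x)\|^2-\E\|f_n(x)\|^2\le\E\|f_0(x)\|^2\le\rho_+(4m)^2.
\]
Since $m$ is fixed and $n$ is arbitrary, this is a contradiction.
\end{proof}

\begin{remark}
\label{rem:finite}
The proof evaluates $\varphi$ only on the set $X$ consisting of $\emptyset$ and the diagrams $D_x$ for all $m$ and $n$. Hence $X$ itself has no coarse embedding into a Hilbert space. As \citet{BW} observe, any finite diagram is the degree-one persistence diagram of a filtered finite simplicial complex: for each point $(b,d)$, take a separate triangle whose boundary enters at time $b$ and whose interior enters at time $d$. The theorem therefore also holds for the diagrams of such complexes.
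\end{remark}

For $p<\infty$, the distance $w_p(D_x,\emptyset)$ grows with $n$, so the last step of the proof needs a better bound on the total decrease. The next proposition supplies one. Up to constants, its conclusion is a known consequence of the sharp metric cotype of Hilbert space \citep{MN,EMN}.

\begin{proposition}
\label{prop:sharp}
Let $n=m^2$, let $\HH$ be a Hilbert space, and suppose that $f:\Z_{8m}^n\to\HH$ satisfies
\[
\|f(x+\varepsilon)-f(x)\|\le\alpha\qquad\text{and}\qquad\|f(x+4me_j)-f(x)\|\ge\beta
\]
for all $x\in\Z_{8m}^n$, $\varepsilon\in\{0,1\}^n$ and $1\le j\le n$. Then $\beta\le10\alpha$.
\end{proposition}

\begin{proof}
We may assume $\beta>2\alpha$. Put $f_0=f$ and define $f_1,\dots,f_n$ by the recursion in \eqref{eq:midpoints}. The lower bound in \eqref{eq:gap} becomes $\beta-2\alpha$, so the one in \eqref{eq:drop} becomes $(\beta-2\alpha)^2/(64m^2)$. Summing over the $m^2$ values of $j$ gives
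\[
\frac{(\beta-2\alpha)^2}{64}\le\E\|f_0(x)\|^2-\E\|f_n(x)\|^2.
\]
On the other hand, for each $\varepsilon\in\{0,1\}^n$,
\[
\alpha^2\ge\E\|f_0(x+\varepsilon)-f_0(x)\|^2=2\E\|f_0(x)\|^2-2\E\langle f_0(x),f_0(x+\varepsilon)\rangle.
\]
Averaging over $\varepsilon$ and using $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$, we get
\[
\alpha^2\ge2\E\|f_0(x)\|^2-2\E\langle f_0(x),f_n(x)\rangle\ge\E\|f_0(x)\|^2-\E\|f_n(x)\|^2.
\]
Hence $\beta-2\alpha\le8\alpha$.
\end{proof}

The first corollary below was originally deduced from the theorem of \citet{JR} that $\ell^p$ has no coarse embedding into a Hilbert space when $p>2$.

\begin{corollary}[\citealt{Wagner}]
\label{cor:wasserstein}
For $2<p<\infty$, there is no coarse embedding of the finite diagrams in $\DGM{p}$ into a Hilbert space.
\end{corollary}

\begin{proof}
Suppose $\varphi$ is such an embedding. Let $m\ge1$, $n=m^2$ and $s=n^{-1/p}$, and let $sD_x$ be the diagram obtained by multiplying each point of $D_x$ by $s$. Matching points with the same index gives $w_p(sD_x,sD_{x+\varepsilon})\le sn^{1/p}=1$ for $\varepsilon\in\{0,1\}^n$. Since $w_p\ge w_\infty$, Lemma~\ref{lem:squares}(c) gives $w_p(sD_x,sD_{x+4me_j})\ge2ms=2m^{1-2/p}$. Applying Proposition~\ref{prop:sharp} to $f(x)=\varphi(sD_x)$ yields
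\[
\rho_-(2m^{1-2/p})\le10\rho_+(1),
\]
which fails for large $m$.
\end{proof}

For the second corollary we quote two standard facts. A discrete metric space with property A coarsely embeds into a Hilbert space \citep[Theorem 2.2]{Yu}, and so does a metric space of finite asymptotic dimension \citep[Example 11.5]{Roe}. These sources also contain the definitions.

\begin{corollary}[\citealt{BW}]
\label{cor:coarse}
Some discrete subspace of $\DGM{\infty}$ lacks property A, and the asymptotic dimension of $\DGM{\infty}$ is infinite.
\end{corollary}

\begin{proof}
The diagrams in the set $X$ of Remark~\ref{rem:finite} are finite and have integer coordinates. Their distances therefore lie in $\frac12\Z$, so $X$ is discrete. Neither $X$ nor $\DGM{\infty}$ coarsely embeds into a Hilbert space, and the two quoted facts give the two claims.
\end{proof}

\begin{thebibliography}{16}

\bibitem[Ayhan and Needham(2025)]{AN}
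Cagatay Ayhan and Tom Needham.
\newblock Equivalence of landscape and erosion distances for persistence diagrams.
\newblock arXiv:2506.21488, 2025.

\bibitem[Bubenik and Wagner(2020)]{BW}
Peter Bubenik and Alexander Wagner.
\newblock Embeddings of persistence diagrams into {H}ilbert spaces.
\newblock \emph{J. Appl. Comput. Topol.}, 4:339--351, 2020. arXiv:1905.05604.

\bibitem[Cohen-Steiner et~al.(2007)]{CEH}
David Cohen-Steiner, Herbert Edelsbrunner, and John Harer.
\newblock Stability of persistence diagrams.
\newblock \emph{Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem[Dranishnikov et~al.(2002)]{DGLY}
A.~N. Dranishnikov, G.~Gong, V.~Lafforgue, and G.~Yu.
\newblock Uniform embeddings into {H}ilbert space and a question of {G}romov.
\newblock \emph{Canad. Math. Bull.}, 45:60--70, 2002.

\bibitem[Enflo(1969)]{Enflo}
Per Enflo.
\newblock On a problem of {S}mirnov.
\newblock \emph{Ark. Mat.}, 8:107--109, 1969.

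\bibitem[Eskenazis et~al.(2019)]{EMN}
Alexandros Eskenazis, Manor Mendel, and Assaf Naor.
\newblock Nonpositive curvature is not coarsely universal.
\newblock \emph{Invent. Math.}, 217:833--886, 2019. arXiv:1808.02179.

\bibitem[Giladi et~al.(2011)]{GMN}
Ohad Giladi, Manor Mendel, and Assaf Naor.
\newblock Improved bounds in the metric cotype inequality for {B}anach spaces.
\newblock \emph{J. Funct. Anal.}, 260:164--194, 2011. arXiv:1003.0279.

\bibitem[Gromov(2003)]{Gromov}
M.~Gromov.
\newblock Random walk in random groups.
\newblock \emph{Geom. Funct. Anal.}, 13:73--146, 2003.

\bibitem[Johnson and Randrianarivony(2006)]{JR}
W.~B. Johnson and N.~L. Randrianarivony.
\newblock $\ell_p$ $(p>2)$ does not coarsely embed into a {H}ilbert space.
\newblock \emph{Proc. Amer. Math. Soc.}, 134:1045--1050, 2006.

\bibitem[Kalton(2007)]{Kalton}
N.~J. Kalton.
\newblock Coarse and uniform embeddings into reflexive spaces.
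\newblock \emph{Q. J. Math.}, 58:393--414, 2007.

\bibitem[Majhi et~al.(2026)]{MMV}
Sushovan Majhi, Atish Mitra, and \v{Z}iga Virk.
\newblock Coarse embeddings beyond doubling: persistence diagrams and multiparameter modules.
\newblock arXiv:2611.12866, 2026.

\bibitem[Mendel and Naor(2008)]{MN}
Manor Mendel and Assaf Naor.
\newblock Metric cotype.
\newblock \emph{Ann. of Math. (2)}, 168:247--298, 2008. arXiv:math/0506201.

\bibitem[Mitra and Virk(2021)]{MV}
Atish Mitra and \v{Z}iga Virk.
\newblock The space of persistence diagrams on $n$ points coarsely embeds into {H}ilbert space.
\newblock \emph{Proc. Amer. Math. Soc.}, 149:2693--2703, 2021. Corrigendum, 152:1803--1807, 2024. arXiv:1905.09337.

\bibitem[Roe(2003)]{Roe}
John Roe.
\newblock \emph{Lectures on coarse geometry}, volume~31 of \emph{University Lecture Series}.
\newblock American Mathematical Society, 2003.

\bibitem[Wagner(2021)]{Wagner}
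Alexander Wagner.
\newblock Nonembeddability of persistence diagrams with $p>2$ {W}asserstein metric.
\newblock \emph{Proc. Amer. Math. Soc.}, 149:2673--2677, 2021. arXiv:1910.13935.

\bibitem[Yu(2000)]{Yu}
Guoliang Yu.
\newblock The coarse {B}aum--{C}onnes conjecture for spaces which admit a uniform embedding into {H}ilbert space.
\newblock \emph{Invent. Math.}, 139:201--240, 2000.

\end{thebibliography}
\end{document}
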